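# The Minimal Crest Factor of Real Multitone Signals: A Limit Theorem and a Sharp Threshold at the Frequency Ratio Three

Claude

*Autonomous unpublished manuscript*

## Overview

When the input of a system is limited in amplitude, the crest factor of the test signal determines how much power is available for a measurement. Chirp-type designs of real multitone signals aim at $\sqrt2$, the crest factor of a single sinusoid. This paper decides when that value is optimal. Peaks are measured in continuous time.

Every real multitone signal whose highest frequency is less than three times its lowest has crest factor at least $\sqrt2$. If the frequency ratio is less than five, the sharp bound is $(2-2\sqrt6/9)^{1/2}=1.2065\ldots$ These two bounds hold for any number of tones and for arbitrary amplitudes and phases.

Next, let the tone powers be prescribed by a profile that is continuous and positive on one frequency band, and let the number of equally spaced tones tend to infinity. We prove that the crest factor, minimized over the phases, converges. Its limit is the least amplitude bound of a stationary process of unit power with that spectrum. The limit equals $\sqrt2$ if the ratio of the band edges is at most three, and is strictly smaller otherwise. For the first $M$ harmonics with equal amplitudes, it is less than $1.348$. The construction is asymptotic and gives no rate of convergence.

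## 1. Introduction

Repp [1] measures the transfer function of a system together with the spectrum of its disturbance, using periodic excitations. With a multitone excitation, the variance of the measured transfer function at each frequency is inversely proportional to the power of the tone placed there [1, Eq. (3.58)]. For a given peak limit, spectral shape and disturbance, this variance is therefore proportional to the squared crest factor.

For this reason, [1, Section 4.2] introduces a real chirp with an exactly flat spectrum, whose samples are observed to have a crest factor near $\sqrt2$. This raises the question of how small the crest factor of a real signal with a prescribed amplitude spectrum can be. We study the question for the continuous waveform, which is what reaches an analogue system. The sampled version is treated in a remark in Section 4.3.

### 1.1 The test signals and the results

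A *multitone signal* is a nonempty finite sum
$$v(t)=\sum_\nu A_\nu\cos(2\pi f_\nu t+\varphi_\nu)$$
with amplitudes $A_\nu>0$ and distinct frequencies $f_\nu>0$. Its *frequency ratio* is $f_{\max}/f_{\min}$. With $\langle\cdot\rangle$ denoting the time average, its crest factor is
$$\operatorname{Cr}(v)=\frac{\sup_{t\in\mathbb R}|v(t)|}{\langle v^2\rangle^{1/2}},\qquad \langle v^2\rangle=\frac12\sum_\nu A_\nu^2 .$$

**Theorem 1.** *Let $v$ be a multitone signal.*

*(a) If its frequency ratio is less than $3$, then $\operatorname{Cr}(v)\ge\sqrt2$, with equality only for a single tone.*

*(b) If its frequency ratio is less than $5$, then $\operatorname{Cr}(v)^2\ge 2-2\sqrt6/9$. Equality holds for $\cos t-(1-\sqrt{2/3})\cos3t$.*

*The bound in (a) fails at ratio $3$, and the bound in (b) fails at ratio $5$.*

In a measurement the amplitudes are usually prescribed, and only the phases are free. Let $0\le\alpha<\beta<\infty$. A *profile* on $[\alpha,\beta]$ is a function $S$ that is continuous and strictly positive on this interval, vanishes elsewhere, and has integral $1$. For a large integer $M$, consider
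$$v_M(t)=\sum_{\mu\ge1}\sqrt{\frac{2S(\mu/M)}{M}}\;\cos\Big(\frac{2\pi\mu t}{M}+\varphi_\mu\Big),\qquad C_M(S)=\min_{\varphi}\operatorname{Cr}(v_M).\tag{1.1}$$
The power $\langle v_M^2\rangle$ is a Riemann sum and tends to $1$.

We compare these signals with random ones. Let $\kappa(S)$ be the infimum of all $K$ for which there is a real random process $\boldsymbol x$ with continuous paths such that
$$\sup_t|\boldsymbol x(t)|\le K,\qquad \mathrm E\{\boldsymbol x(t)\boldsymbol x(t+\tau)\}=\int S(f)\cos(2\pi f\tau)\,df\quad\text{for all }t,\tau.\tag{1.2}$$
The process has to match the spectrum only on average, whereas (1.1) fixes every line exactly.

**Theorem 2.** *For every profile, $\lim_{M\to\infty}C_M(S)=\kappa(S)$.*

**Theorem 3.** *Let $S$ be a profile on $[\alpha,\beta]$, with extreme values $S_{\min}$ and $S_{\max}$ on that interval. If $\beta\le3\alpha$, then $\kappa(S)=\sqrt2$. If $\beta\ge3\alpha$, then*
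$$2-46\,(\beta-3\alpha)\,S_{\max}\;\le\;\kappa(S)^2\;\le\;2-\frac{20}{109}\,(\beta-3\alpha)\,S_{\min}.\tag{1.3}$$

Thus the band edges alone decide whether $\sqrt2$ can be beaten asymptotically.

### 1.2 Structure of the paper

Quadratic phases for multitone signals were proposed by Schroeder [2]. Boyd [3] used results on flat polynomials to obtain flat spectra with crest factors below 6 dB. The real parts of Kahane's ultraflat polynomials [6, 7] give $\sqrt2+o(1)$ for equal amplitudes on any band. Numerical optimization [4] reaches somewhat smaller values in individual cases; Matt [5] reports $0.98\sqrt2$ for an example with 40 tones.

For the first $M$ harmonics with equal amplitudes, Borwein and Erdélyi [8] proved the asymptotic lower bound $2/\sqrt3$. Erdélyi [9] improved it by a fixed factor greater than one. We know of no earlier proof that the minimum converges, that its limit can lie below $\sqrt2$, or that $\sqrt2$ is optimal up to the frequency ratio three.

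Section 2 proves Theorem 1. It uses explicit nonnegative functions of the analytic signal whose time averages depend only on the signal power.

Section 3 proves Theorem 2. Its general scheme is taken from OpenAI's construction of Littlewood polynomials with nearly minimal maximum [10], which concerns sequences of signs with a flat spectrum. We borrow the following ideas from that work:

- a bounded polynomial on an auxiliary torus, including the recursion (3.4);
- quadratic phases that spread its Fourier modes by prescribed amounts;
- a second-moment argument for keeping these modes apart;
- chirps on blocks, followed by discrepancy rounding.

The new task is to treat an arbitrary bounded process in continuous time while staying inside the prescribed band. We also replace the hypergraph packing of [10] by an exact calculation with Gauss sums. The proofs of Theorems 1–3 assume no result of [10].

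Section 4 proves Theorem 3 and gives examples. Two auxiliary estimates are proved in the Appendix.

### 1.3 Conventions and symbols

We write $e(u)=\exp(2\pi iu)$, $\mathbb T=\mathbb R/\mathbb Z$, and $\hat g(f)=\int g(t)e(-ft)\,dt$. A hat on a function on a torus denotes its Fourier coefficients. The time average is $\langle g\rangle=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Tg$. Random signals are set in bold type. The field with $q$ elements is $\mathbb F_q$. Auxiliary letters are local to their section.

## 2. Lower bounds for band-pass signals

We first show that a restricted frequency ratio forces certain time averages to vanish. We then apply this fact to the ratios three and five.

### 2.1 Averages of functions of the analytic signal

The analytic signal of $v$ is
$$w(t)=\sum_\nu A_\nu e^{i\varphi_\nu}e(f_\nu t).$$
For real $t$ we have $\operatorname{Re}w=v$, and $\langle|w|^2\rangle=2\langle v^2\rangle$.

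**Lemma 1.** *Suppose that $\sup|v|<m$ and that $\Phi$ is holomorphic in the strip $|\operatorname{Re}z|<m$. Then $\langle\Phi(w)\rangle=\Phi(0)$. If $\Phi$ vanishes at $0$ to order at least $n$ and $nf_{\min}>f_{\max}$, then also $\langle\bar w\,\Phi(w)\rangle=0$.*

*Proof.* For $y\ge0$ we have $|w(t+iy)|\le Ce^{-2\pi f_{\min}y}$. The Poisson formula gives $|\operatorname{Re}w(t+iy)|\le\sup|v|$. The values of $w$ in the closed upper half-plane therefore lie in a compact subset of the strip.

If $\Phi$ vanishes at $0$ to order at least $n\ge1$, it follows that $|\Phi(w(t+iy))|\le C'e^{-2\pi nf_{\min}y}$. Cauchy's theorem on $[-T,T]\times[0,y]$ gives
$$\limsup_{T\to\infty}\Big|\frac1{2T}\int_{-T}^T\Phi(w(t))\,e(-ft)\,dt\Big|\le C'e^{-2\pi(nf_{\min}-f)y}.$$
Letting $y\to\infty$ shows that this average is zero whenever $f<nf_{\min}$. For the first assertion, apply this to $\Phi-\Phi(0)$ with $f=0$. For the second, apply it to each $f=f_\nu$. ∎

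### 2.2 Frequency ratio below three

On the strip $|\operatorname{Re}z|<1$, define
$$D_1(z)=(1-|z|^2)\operatorname{Re}\frac{1+z^2}{1-z^2}=\frac{(1-|z|^2)^2(1+|z|^2)}{|1-z^2|^2}\ge0.\tag{2.1}$$
The same function can be written as
$$D_1(z)=\operatorname{Re}\frac{1+z^2}{1-z^2}-|z|^2-2\operatorname{Re}(\bar zz^3)-2\operatorname{Re}\frac{\bar zz^5}{1-z^2}.$$
Suppose that $\sup|v|<1$ and that the frequency ratio is less than five. Lemma 1 gives
$$0\le\langle D_1(w)\rangle=1-\langle|w|^2\rangle-2\operatorname{Re}\langle\bar ww^3\rangle.\tag{2.2}$$
If the ratio is less than three, the last average vanishes too, and $\langle v^2\rangle\le1/2$. Scaling the peak up to $1$ proves the inequality in Theorem 1(a).

For the case of equality, normalize so that $\sup|v|=1$ and $\langle|w|^2\rangle=1$. Applying (2.1) and (2.2) to $sw$ with $0<s<1$ yields
$$\langle(1-s^2|w|^2)^2\rangle\le(1+\sup|w|^2)^2\,(1-s^2).$$
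Letting $s\to1$ gives $|w|^2\equiv1$. With two or more tones, $|w|^2$ would have a nonzero coefficient at the frequency $f_{\max}-f_{\min}$. Hence there is only one tone.

### 2.3 Frequency ratio below five

With $u=\cos t$, we have $\cos t-c\cos3t=(1+3c)u-4cu^3$. For $1/9\le c\le1$, the peak $m_c$ of this signal and the points where it is attained are therefore given by
$$m_c^2=\frac{(1+3c)^3}{27c},\qquad \cos2t=\frac{1-3c}{6c}.\tag{2.3}$$
Now fix $c=1-\sqrt{2/3}$, so that $3c^2-6c+1=0$. Put
$$m=m_c,\qquad \gamma=\frac{1-c}2=\frac{1-3c}{6c},\qquad W(\zeta)=\zeta-c\zeta^3 .$$

The critical values of $W$ are $\pm\sqrt{4/(27c)}$. Since $(1+3c)^3=(4-\sqrt6)^3<4$, they lie outside the strip $|\operatorname{Re}z|\le m$. Hence $W$ has a holomorphic inverse branch $\zeta=\zeta(z)$ on the open strip, with $\zeta(0)=0$. Write
$$\xi=\zeta^2,\qquad \rho=|\xi|,\qquad \operatorname{Re}\xi=\rho X\quad(-1\le X\le1).$$

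We need two facts about this branch.

First, $N(\xi)=1-2\gamma\xi+\xi^2$ does not vanish on it. Indeed, the zeros of $N(\zeta^2)$ are the points $\zeta=e^{it}$ with $\cos2t=\gamma$, and there $|\operatorname{Re}W|=m$ by (2.3).

Second,
$$c\rho(2X+1)<1.\tag{2.4}$$
To see this, write $\zeta=x+iy$. The left side equals $c(3x^2-y^2)$. Where it equals $1$, we have $x^2\ge1/(3c)$ and $W(\zeta)=x(8cx^2-2)$. This value is real and has modulus at least $\sqrt{4/(27c)}>m$. The image of the strip is connected and contains $0$, so (2.4) follows.

The functions
$$U=\frac{\zeta(1-\xi)}{N},\qquad G=\frac{2(1-\xi)+2c(c+\xi)}{N}-(1+c^2)$$
are thus holomorphic in $z$ on the strip, and $G(0)=1+c^2$. The identity
$$\frac{1-\xi}{N}=1-\frac{\xi(c+\xi)}{N}\tag{2.5}$$
shows that $U-z$ vanishes at $0$ to order at least five. Define
$$D_2(z)=|z|^2-2\operatorname{Re}(\bar zU)+\operatorname{Re}G .$$
If $\sup|v|<m$ and the frequency ratio is less than five, Lemma 1 gives
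$$\langle D_2(w)\rangle=1+c^2-\langle|w|^2\rangle.\tag{2.6}$$

It remains to prove that $D_2\ge0$. We have $|z|^2=\rho-2c\rho\operatorname{Re}\xi+c^2\rho^3$, and (2.5) gives
$$\bar zU=\rho\,\frac{1-\xi}N-c\rho\bar\xi+c\rho^3\,\frac{c+\xi}N .$$
With $\sigma=1+\rho+\rho^2$, it follows that
$$\begin{aligned}
D_2&=(1-\rho)\operatorname{Re}\Big[\frac{2(1-\xi)}N-1+c\sigma\Big(\frac{2(c+\xi)}N-c\Big)\Big]\\
&=(1-\rho)\operatorname{Re}\Big[(1+c^2\sigma)\frac{1-\xi^2}N-\frac{1+c}3(1-\rho)(2+\rho)\frac\xi N\Big].
\end{aligned}$$
The second line uses $2-2\gamma=1+c$ and $c(2+2\gamma c)=(1+c)/3$.

Put $\Lambda=1+\rho^2-2\gamma\rho X$, which is positive. Then
$$\operatorname{Re}\big[(1-\xi^2)\bar N\big]=(1-\rho^2)\Lambda,\qquad
\operatorname{Re}\big[\xi\bar N\big]=\rho X\Lambda-2\gamma\rho^2(1-X^2)\le\rho X\Lambda .$$
Consequently
$$D_2\ge\frac{(1-\rho)^2\Lambda}{|N|^2}\Big[1+\rho-\frac{1+c}3(2+\rho)\rho X\Big].$$
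The bracket is positive if $X\le0$. For $X>0$, use $(1+c)/3<2/5$ and $1/c=3+\sqrt6<11/2$.

- If $\rho\le11/6$, the subtracted term is at most $\frac25(2+\rho)\rho$, which is less than $1+\rho$.
- If $\rho\ge11/6$, then (2.4) bounds it by $\frac15(2+\rho)(\frac{11}2-\rho)\le\frac{45}{16}<\frac{17}6\le1+\rho$.

Thus $D_2\ge0$. By (2.6) and scaling,
$$\operatorname{Cr}(v)^2\ge\frac{2m^2}{1+c^2}=2-\frac{2\sqrt6}9 .$$
By (2.3), the signal $\cos t-c\cos3t$ attains this value. It also shows that the bound in (a) fails at ratio three.

At the peaks of this signal, $\cos5t=(4\gamma^2-2\gamma-1)\cos t$ has the opposite sign to the signal. Adding a small positive multiple of $\cos5t$ therefore lowers the peak and raises the power. So the bound in (b) fails at ratio five, and Theorem 1 is proved. ∎

## 3. Multitone signals from bounded processes

This section proves Theorem 2. A compactness argument gives one inequality. The other requires a construction in five steps:

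1. Convert the process into a random periodic waveform.
2. Represent that waveform by one bounded polynomial on a torus.
3. Find a phase code that separates the modes of this polynomial.
4. Sweep each mode over a short frequency interval.
5. Raise all amplitudes to their exact prescribed values.

### 3.1 From multitone signals to a process

Suppose that $C_M(S)\to K<\infty$ along a subsequence. Take optimal signals $v_M$, normalize them to unit power, and shift them by a time uniformly distributed over one period.

The resulting processes are bounded by $K+o(1)$. By Bernstein's inequality, their paths have a common Lipschitz constant. Their laws are therefore tight for locally uniform convergence. Their correlation functions are normalized Riemann sums for the integral in (1.2), so every limit process satisfies (1.2). Hence
$$\kappa(S)\le\liminf_{M\to\infty}C_M(S).\tag{3.1}$$

For the converse, fix a process satisfying (1.2) and a number $0<\varepsilon<1/10$. All choices in Steps 1–3 are made before $M$ tends to infinity.

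### 3.2 Step 1: A periodic waveform inside the band

**Lemma 2.** *There are numbers $\alpha<\alpha'<\beta'<\beta$ with the following property. For arbitrarily large $L$, there is a random real trigonometric polynomial $\boldsymbol p$ on $\mathbb T$ such that $|\boldsymbol p|\le K+\varepsilon$, $\hat{\boldsymbol p}(n)=0$ unless $\alpha'\le|n|/L\le\beta'$, and*
$$2\,\mathrm E|\hat{\boldsymbol p}(n)|^2\le(1+\varepsilon)\frac{S(n/L)}L\quad(n>0),\qquad \sum_{n\in\mathbb Z}\mathrm E|\hat{\boldsymbol p}(n)|^2\ge1-\varepsilon.\tag{3.2}$$

*Proof.* We use windowing and blockwise superposition, as in [1, Eq. (2.16)]. Choose a Schwartz function $g\ge0$ whose spectrum lies in some interval $[-B,B]$ and which satisfies
$$\sum_{k\in\mathbb Z}g(t-k)=1,\qquad 1-\frac\varepsilon2\le\int g^2\le1.$$
One obtains such a window by convolving the indicator of $[0,1]$ with a sufficiently concentrated, nonnegative, band-limited Schwartz kernel of integral one. For small $\eta>0$, put $H=B/\eta$ and $g_H(t)=g(t/H)$. The spectrum of $g_H$ lies in $[-\eta,\eta]$.

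Windowing widens a spectrum, so we first remove the band edges. By the spectral representation, write $\boldsymbol x=\boldsymbol y+\boldsymbol r$, where $\boldsymbol y$ carries the frequencies $\alpha+2\eta\le|f|\le\beta-2\eta$. Then
$$\boldsymbol r(t)=2\operatorname{Re}\big[e(\alpha t)\boldsymbol r_1(t)+e(\beta t)\boldsymbol r_2(t)\big],$$
where $\boldsymbol r_1$ and $\boldsymbol r_2$ have spectra in $[-2\eta,2\eta]$. Being band-limited, they have versions with smooth paths, and
$$\mathrm E|\boldsymbol r_l(t)|^2\le\eta S_{\max},\qquad \mathrm E|\boldsymbol r_l'(t)|^2\le(4\pi\eta)^2\,\eta S_{\max}.$$
On an interval $I$ of length $H$, we have $\sup_I|\boldsymbol r_l|\le H^{-1}\int_I|\boldsymbol r_l|+\int_I|\boldsymbol r_l'|$. Therefore
$$\mathrm E\sup_I|\boldsymbol r_l|\le(1+4\pi B)\sqrt{\eta S_{\max}} .$$
It follows that
$$\boldsymbol\Delta=\sum_k\Big(\sup_{[k,k+1]}g\Big)\Big(\sup_{[kH,(k+1)H]}|\boldsymbol r|\Big)$$
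has expectation $O(\sqrt\eta)$.

Define the pulse $\boldsymbol y_0=g_H\boldsymbol y$ if $\boldsymbol\Delta\le\varepsilon$, and $\boldsymbol y_0=0$ otherwise. In either case,
$$\sum_k|\boldsymbol y_0(t-kH)|\le K+\varepsilon.\tag{3.3}$$
Moreover,
$$H^{-1}\,\mathrm E\int(\boldsymbol y_0-g_H\boldsymbol x)^2\le\mathrm E\,\boldsymbol r(0)^2+K^2\,\mathrm P(\boldsymbol\Delta>\varepsilon)\longrightarrow0\qquad(\eta\to0).$$
Since $H^{-1}\mathrm E\int(g_H\boldsymbol x)^2=\int g^2$, we obtain $H^{-1}\mathrm E\int\boldsymbol y_0^2>1-\varepsilon$ for small $\eta$.

The function $\mathrm E|\hat{\boldsymbol y}_0|^2$ is at most the convolution of $|\hat g_H|^2$ with the two-sided spectral density of $\boldsymbol y$. It therefore vanishes unless $|f|$ lies in $[\alpha',\beta']=[\alpha+\eta,\beta-\eta]$. Since $S$ is uniformly continuous and bounded below on $[\alpha,\beta]$, for small $\eta$ we also have
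$$\mathrm E|\hat{\boldsymbol y}_0(f)|^2\le(1+\varepsilon)\,H\,S(|f|)/2 .$$
Fix such an $\eta$.

Let $L=NH$ with a large integer $N$. Take independent uniform signs $\boldsymbol s_0,\dots,\boldsymbol s_{N-1}$, independent of $\boldsymbol y_0$, and extend them periodically. Set
$$\boldsymbol p(t/L)=\sum_{k\in\mathbb Z}\boldsymbol s_k\,\boldsymbol y_0(t-kH).$$
The amplitude bound follows from (3.3). The coefficients satisfy
$$\hat{\boldsymbol p}(n)=\frac{\hat{\boldsymbol y}_0(n/L)}L\sum_{k=0}^{N-1}\boldsymbol s_k\,e(-nk/N),\qquad
\mathrm E|\hat{\boldsymbol p}(n)|^2=\frac{\mathrm E|\hat{\boldsymbol y}_0(n/L)|^2}{HL}.$$
This gives the support condition and the first part of (3.2). The function $\mathrm E|\hat{\boldsymbol y}_0|^2$ is continuous by (3.3) and has compact support. Hence the sum over $n$ tends to $H^{-1}\mathrm E\int\boldsymbol y_0^2$ as $N\to\infty$, which gives the second part. ∎

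Choose $\delta>0$ so small that $(1+\delta)\beta'<\beta$ and
$$S(f')\le(1+\varepsilon)S(f)\qquad\text{for }f'\in[\alpha',\beta'],\ \ f'\le f\le(1+\delta)f'.$$
Then fix $L$ in Lemma 2 so large that $\ln(1+\delta)+1/(\alpha'L)<\delta$.

### 3.3 Step 2: A bounded polynomial on a torus

Realize the law of $\boldsymbol p$ as a measurable family $p_\omega(s)$, with $\omega$ uniform on $\mathbb T$. Take a Fejér mean in $\omega$. This gives a real trigonometric polynomial $F_0(s,\omega)$ bounded by $K+\varepsilon$. For each $n$, its power at the frequency $n$ in $s$ is at most $\mathrm E|\hat{\boldsymbol p}(n)|^2$, and tends to that value as the order of the mean grows.

Following [10], define polynomials in further variables $z_1,z_2,\dots$ by
$$h_0=0,\qquad h_k=h_{k-1}+\tfrac12(1-h_{k-1}^2)\cos2\pi z_k.\tag{3.4}$$
They satisfy $|h_k|\le1$, because $(1-h^2)/2\le1-|h|$ for $|h|\le1$. Also,
$$\int h_k^2\ge\int h_{k-1}^2+\frac18\Big(1-\int h_{k-1}^2\Big)^2,$$
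so $\int h_k^2\to1$. Every frequency vector of $h_k$ has a coordinate equal to $\pm1$.

Take both the order of the Fejér mean and $k$ large, and put $F=F_0h_k$. This is a real polynomial on some torus $\mathbb T^d$, with $|F|\le K+\varepsilon$. Write
$$F(\theta)=2\operatorname{Re}\sum_{a\in\mathcal A}\hat F(a)\,e(a\cdot\theta),$$
where $\mathcal A$ consists of the frequency vectors with nonzero coefficient and positive first coordinate $n_a$. By (3.2),
$$2\sum_{a:\,n_a=n}|\hat F(a)|^2\le(1+\varepsilon)\frac{S(n/L)}L,\qquad 2\sum_{a\in\mathcal A}|\hat F(a)|^2\ge1-2\varepsilon.\tag{3.5}$$
The vectors in $\mathcal A$ are primitive and have positive first coordinates. They are therefore pairwise linearly independent.

Assign to each $a\in\mathcal A$ a frequency, a sweep interval and a share:
$$f_a=\frac{n_a}L,\qquad I_a=[f_a,(1+\delta)f_a],\qquad \rho_a=\frac{2|\hat F(a)|^2}{(1+\varepsilon)\,\delta f_a\,S(f_a)}.\tag{3.6}$$
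By (3.5), the shares with $n_a=n$ sum to at most $1/(\delta n)$. Our choice of $L$ then gives
$$\sum_{a:\,f\in I_a}\rho_a\le\frac{\ln(1+\delta)+1/(\alpha'L)}\delta<1\qquad\text{for every }f.\tag{3.7}$$

### 3.4 Step 3: A phase code that separates the modes

Many sweep intervals overlap. The next lemma places overlapping modes on disjoint sets of spectral lines.

**Lemma 3.** *There are an integer $J$ and points $\theta_0,\dots,\theta_{J-1}\in\mathbb T^d$ such that the sums*
$$P_a(\mu)=\sum_{j=0}^{J-1}e(a\cdot\theta_j-\mu j/J),\qquad a\in\mathcal A,\ \mu\in\mathbb Z,$$
*satisfy:*

*(i) $|P_a(\mu)|^2\le(1+\varepsilon)J/\rho_a$;*

*(ii) $P_a(\mu)P_b(\mu)=0$ whenever $a\ne b$ and $I_a\cap I_b\ne\emptyset$.*

*Proof.* Choose $\tau>0$ with $(1+\tau)^3\le1+\varepsilon$. All primes below are taken larger than $|\mathcal A|+2$, and so large that the vectors of $\mathcal A$ stay nonzero and pairwise independent modulo each of them.

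*Disjoint residue sets.* Order $\mathcal A$ by nondecreasing $n_a$. Lay half-open arcs $\Gamma_a$ of lengths $\rho_a$ end to end around $\mathbb T$ in this order.

Suppose that $a$ precedes $b$ and that $I_a$ meets $I_b$. Then every interval from $I_a$ to $I_b$ in the ordering contains $f_b$. By (3.7), the corresponding arcs have total length less than one. Hence $\Gamma_a\cap\Gamma_b=\emptyset$.

Let $q$ be a large prime. Give the elements of $\mathbb F_q$ independent uniform labels in $\mathbb T$, and let $\mathcal C_a$ be the set of elements with label in $\Gamma_a$. Put
$$\mathcal U=\{u\in\mathbb F_q^d:\ a\cdot u\in\mathcal C_a\text{ for all }a\},\qquad \Pi=\prod_a\rho_a .$$
The values $a\cdot u$ are distinct for all but a fraction $O(1/q)$ of the vectors $u$. Thus $\mathrm E|\mathcal U|=\Pi q^d+O(q^{d-1})$.

For $k\ne0$, let $Z_{a,k}$ be the fraction of the hyperplane $a\cdot u=k$ on which $b\cdot u\in\mathcal C_b$ for all $b\ne a$. Take independent uniform points $u,u'$ of this hyperplane. The values $b\cdot u$ and $b\cdot u'$, for $b\ne a$, are all distinct with probability $1-O(1/q)$. Indeed, $b\cdot u$ and $b'\cdot u'$ are independent and uniform. For $b\ne b'$, the difference $(b-b')\cdot u$ is either uniform or a fixed nonzero multiple of $k$. It follows that
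$$\mathrm EZ_{a,k}=\Pi/\rho_a+O(1/q),\qquad \operatorname{Var}Z_{a,k}=O(1/q).$$

Call $(a,k)$ bad if $k=0$ or $Z_{a,k}>(1+\tau)\Pi/\rho_a$. By Chebyshev's inequality, the expected number of bad pairs is $O(1)$. Delete from $\mathcal U$ every $u$ for which some pair $(a,a\cdot u)$ is bad. The expected number of deletions is $O(q^{d-1})$.

For large $q$, some labelling therefore leaves a set $\mathcal U'$ with $|\mathcal U'|\ge\Pi q^d/(1+\tau)$. Fix $q$ and this labelling. Then
$$\#\{u\in\mathcal U':\ a\cdot u=k\}\le(1+\tau)^2\frac{|\mathcal U'|}{\rho_aq}\qquad\text{for all }a,k.\tag{3.8}$$

*Quadratic phases.* Form a list $u_0,\dots,u_{R-1}$ containing each element of $\mathcal U'$ the same large number of times. By the prime number theorem, we can choose distinct primes $q_a>q$ with
$$(1+\tau)^2\frac R{\rho_aq}\le q_a\le(1+\tau)^3\frac R{\rho_aq}.\tag{3.9}$$
By (3.8), each value of $a\cdot u_r$ occurs for at most $q_a$ indices $r$. We can therefore choose $\sigma_{a,r}\in\mathbb F_{q_a}^d$ so that, for every $a$, the map
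$$r\longmapsto(a\cdot u_r,\ a\cdot\sigma_{a,r})\in\mathbb F_q\times\mathbb F_{q_a}\tag{3.10}$$
is injective.

Also choose $\ell_a\in\mathbb F_{q_a}^d$ with $a\cdot\ell_a=0$ and $b\cdot\ell_a\ne0$ for all $b\ne a$. This is possible because fewer than $q_a$ proper subspaces cannot cover the hyperplane orthogonal to $a$.

Set $Q=q\prod_aq_a$ and $J=RQ$. Interleave $R$ sequences, in the manner of Frank's codes [14], by putting
$$\theta_{r+Rx}=\frac{x\,u_r}q+\sum_{b\in\mathcal A}\frac{x^2\ell_b+x\,\sigma_{b,r}}{q_b}\pmod{\mathbb Z^d},\qquad 0\le r<R,\quad0\le x<Q .$$

*Evaluation.* Write $\mu/Q\equiv k_0/q+\sum_bk_b/q_b\pmod1$. In the expression
$$P_a(\mu)=\sum_re(-\mu r/J)\sum_{x\bmod Q}e(a\cdot\theta_{r+Rx}-\mu x/Q),$$
the inner sum factors by the Chinese remainder theorem. For $b\ne a$, the factor modulo $q_b$ is a quadratic Gauss sum of modulus $\sqrt{q_b}$. The factors modulo $q$ and $q_a$ have linear phases. Their product is zero unless $(a\cdot u_r,a\cdot\sigma_{a,r})=(k_0,k_a)$, in which case it equals $qq_a$.

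Since (3.10) is injective, at most one $r$ contributes. Thus $|P_a(\mu)|^2$ is either $0$ or $qq_aQ$, and (3.9) gives (i). Moreover, $P_a(\mu)\ne0$ forces $k_0\in\mathcal C_a$. Disjoint arcs give disjoint sets $\mathcal C_a$, so (ii) follows. ∎

### 3.5 Step 4: The chirp

Choose a smooth function $\psi$ with compact support in $(0,1)$ such that $0\le\psi\le1$ and $\int\psi^2\ge1-\varepsilon$. Put $T=M/J$, and let $\mathrm e_1$ be the first coordinate vector. Define a smooth $M$-periodic signal by
$$\tilde v\big((j+s)T\big)=\psi(s)\,F\Big(\theta_j+\frac TL\Big(s+\frac{\delta s^2}2\Big)\mathrm e_1\Big),\qquad 0\le j<J,\quad 0\le s<1.$$
It satisfies $|\tilde v|\le K+\varepsilon$.

To find its power, expand $F^2$. Products of modes with different first coordinates oscillate, and their integrals tend to zero as $M\to\infty$. If $a\ne b$ and $n_a=n_b$, then Lemma 3(ii) and Parseval's identity give $\sum_je((a-b)\cdot\theta_j)=0$. Therefore
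$$\lim_{M\to\infty}\langle\tilde v^2\rangle=2\sum_{a\in\mathcal A}|\hat F(a)|^2\int\psi^2\ge1-3\varepsilon.\tag{3.11}$$

Mode $a$ contributes
$$\frac1J\,\hat F(a)\,P_a(\mu)\,\Omega_a(\mu/M),\qquad
\Omega_a(f)=\int\psi(s)\,e\Big(T\Big[(f_a-f)s+\frac{\delta f_as^2}2\Big]\Big)ds,$$
to the $\mu$-th Fourier coefficient of $\tilde v$. For $\mu\ge1$, let $V(\mu)$ be the sum of these contributions over those $a$ for which $\mu/M\in I_a$.

By Lemma 4 of the Appendix, the absolute values of all other contributions, summed over $\mu\in\mathbb Z$, total $O(M/T^2)=O(1/M)$. Hence, uniformly in $t$,
$$\tilde v(t)=2\operatorname{Re}\sum_{\mu\ge1}V(\mu)\,e(\mu t/M)+O(1/M).\tag{3.12}$$

By Lemma 3(ii), at most one term of $V(\mu)$ is nonzero. If that term belongs to $a$, then Lemma 3(i), Lemma 4 and (3.6) give
$$2|V(\mu)|^2\le\frac{2|\hat F(a)|^2}{J^2}\cdot\frac{(1+\varepsilon)J}{\rho_a}\cdot\frac{1+o(1)}{T\delta f_a}
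=(1+o(1))(1+\varepsilon)^2\,\frac{S(f_a)}M .$$
By the choice of $\delta$, we conclude that for all large $M$,
$$2|V(\mu)|^2\le(1+\varepsilon)^4\,\frac{S(\mu/M)}M\qquad(\mu\ge1).\tag{3.13}$$

### 3.6 Step 5: Exact amplitudes

Put $V_0(\mu)=V(\mu)/(1+\varepsilon)^2$. By (3.13), we can choose a complex number $Z_\mu$, perpendicular to $V_0(\mu)$, with
$$|Z_\mu|^2=\frac{S(\mu/M)}{2M}-|V_0(\mu)|^2 .$$
Corrections of this kind go back to Körner [12]; see also [7]. For every choice of signs $s_\mu$, the signal
$$v_M(t)=2\operatorname{Re}\sum_{\mu\ge1}\big(V_0(\mu)+s_\mu Z_\mu\big)\,e(\mu t/M)$$
has exactly the amplitudes in (1.1).

By (3.11) and (3.12), for large $M$,
$$2\sum_\mu|Z_\mu|^2\le1-(1-3\varepsilon)(1+\varepsilon)^{-4}+o(1)\le8\varepsilon .$$
Apply Lemma 5 of the Appendix with $n=\lfloor\beta M\rfloor$, $A^2=\beta S_{\max}\ge1$ and $\tau=4\varepsilon$. It provides signs for which
$$\sup|v_M|\le K+\varepsilon+C_S\,\varepsilon^{1/8}+o(1),$$
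where $C_S$ depends only on the profile.

Let $M\to\infty$, then $\varepsilon\to0$, and finally take the infimum over $K$. This gives $\limsup C_M(S)\le\kappa(S)$. Together with (3.1), it proves Theorem 2. ∎

## 4. The threshold and examples

By Theorem 2, any bounded process with the right spectrum gives an upper bound for the limiting crest factor. We first construct such processes, then derive the lower bound from (2.2), and finally consider equal amplitudes.

### 4.1 The upper bound

Let $\boldsymbol\varphi$ be uniform on $\mathbb T$, and let the frequency $\boldsymbol f$ be independent of it with density $S$. The process $\sqrt2\cos2\pi(\boldsymbol ft+\boldsymbol\varphi)$ satisfies (1.2). Hence $\kappa(S)\le\sqrt2$ for every profile.

If $\beta>3\alpha$, we can also use the waveform
$$u(s)=\frac2{\sqrt3}\Big(\cos2\pi s-\frac16\cos6\pi s\Big),$$
known from third-harmonic injection in power converters [13]. By (2.3), its peak is $1$. Its two tones have powers $2/3$ and $1/54$. Put $h=\frac{162}{109}S_{\min}$ and
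$$S_1=S-\frac{2h}3\,\mathbf 1_{[\alpha,\beta/3]}-\frac h{162}\,\mathbf 1_{[3\alpha,\beta]} .$$
Since $\frac23+\frac1{162}=\frac{109}{162}$, the function $S_1$ is nonnegative.

Form a mixture of two kinds of signal, each with an independent uniform phase:

- $Ku(\boldsymbol ft+\boldsymbol\varphi)$, with frequency distributed according to the measure $hK^{-2}\,df$ on $[\alpha,\beta/3]$;
- $K\cos2\pi(\boldsymbol ft+\boldsymbol\varphi)$, with frequency distributed according to the measure $2K^{-2}S_1(f)\,df$.

The total probability is one when
$$K^2=h\,\frac{\beta-3\alpha}3+2\int S_1=2-\frac{10}{27}\,h\,\frac{\beta-3\alpha}3=2-\frac{20}{109}(\beta-3\alpha)S_{\min}.$$
The first kind contributes the spectrum $S-S_1$, and the second contributes $S_1$. The mixture therefore satisfies (1.2), which proves the upper bound in (1.3).

### 4.2 The lower bound

If $\beta<3\alpha$, Theorems 1 and 2 give $\kappa(S)\ge\sqrt2$. If $\beta\ge5\alpha$, the left side of (1.3) is negative, because $S_{\max}\ge1/(\beta-\alpha)$.

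It remains to treat $3\alpha\le\beta<5\alpha$. Choose $d$ with $\beta-3\alpha<d<2\alpha$. Let $v$ be a positive multiple of a signal (1.1) with $\sup|v|<1$, and put $P=\langle|w|^2\rangle$.

Only frequencies with $f_1+f_2+f_3=f_4$ contribute to $\langle\bar ww^3\rangle$. They satisfy $f_1,f_2,f_3\in[\alpha,\alpha+d]$ and $f_4\in[\beta-d,\beta]$. Let $w_2$ be the part of $w$ in $[\beta-d,\beta]$. Let $w_1$ be obtained by filtering $w$ with the trapezoid that equals $1$ on $[\alpha,\alpha+d]$ and vanishes outside $[\alpha-d,\alpha+2d]$. Then
$$\langle\bar ww^3\rangle=\langle\bar w_2w_1^3\rangle .$$

The trapezoid is $1/d$ times the convolution of two indicator functions of intervals, of lengths $2d$ and $d$. By Cauchy–Schwarz and Plancherel, its impulse response has $L^1$ norm at most $\sqrt2$. It passes none of the negative frequencies of $v$, so $w_1$ is also the filtered version of $2v$. Therefore $|w_1|\le2\sqrt2$.

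The prescribed amplitudes give
$$\langle|w_1|^2\rangle\le(2dS_{\max}+o(1))P,\qquad \langle|w_2|^2\rangle\le(dS_{\max}+o(1))P .$$
Hence $|\langle\bar ww^3\rangle|\le(8\sqrt2\,dS_{\max}+o(1))P$. Insert this into (2.2) and scale the peak up to $1$. We obtain
$$C_M(S)^2\ge2-32\sqrt2\,dS_{\max}-o(1).$$
Now let $M\to\infty$ and then $d\downarrow\beta-3\alpha$. Since $32\sqrt2<46$, this proves the lower bound in (1.3). It also gives $\kappa(S)\ge\sqrt2$ when $\beta=3\alpha$. Theorem 3 is proved. ∎

### 4.3 Tones of equal amplitude

Consider equal amplitudes on a band with edge ratio $r=\beta/\alpha$. For $r\le3$, the optimal crest factor tends to $\sqrt2$, so the real parts of Kahane's polynomials are asymptotically optimal. For $r>3$, they are not:
$$\frac{20}{109}\cdot\frac{r-3}{r-1}\;\le\;2-\kappa^2\;\le\;46\,\frac{r-3}{r-1}.$$
In particular, the gain just above the threshold is of exact order $r-3$.

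The choice $\alpha=0$, $\beta=1$ is the classical problem of $M$ consecutive harmonics.

**Corollary.** *The limit*
$$\kappa_0=\lim_{M\to\infty}\ \sqrt{\frac2M}\ \min_{\varphi}\ \max_t\Big|\sum_{\mu=1}^M\cos(\mu t+\varphi_\mu)\Big|$$
*exists, and $\kappa_0\le\sqrt{198/109}<1.348$.*

For all large $M$, suitable phases thus give at least 10% more power than a signal with crest factor $\sqrt2$ and the same peak.

Erdélyi [9] proved that there is an absolute $\epsilon_0>0$ such that every conjugate-reciprocal polynomial of large degree $n$ with unimodular coefficients has maximum modulus at least $(1+\epsilon_0)\sqrt{4n/3}$ on the unit circle. For $n=2M$, these polynomials correspond to the signals $\pm1+2\sum_{\mu=1}^M\cos(\mu t+\varphi_\mu)$. His theorem therefore gives $\kappa_0>2/\sqrt3$. In turn, the Corollary shows that their least maximum modulus is $(\kappa_0+o(1))\sqrt n$ along even degrees.

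*Remark.* In [1, Eq. (4.16)], the peak is taken only over the $M$ samples of a real sequence whose discrete Fourier transform has constant modulus. In that setting the minimum tends to $1$, as a direct consequence of [10]. That preprint proves that for each $\varepsilon>0$ and all large $M$, there are signs $\epsilon_k$ with $|\sum_{k=0}^{M-1}\epsilon_kz^k|\le(1+\varepsilon)\sqrt M$ on $|z|=1$. Divide this sequence by $1+\varepsilon$. Its Fourier coefficients then have modulus at most $M^{-1/2}$, and its power is at least $1-2\varepsilon$. The correction of Step 5 raises the lines $0<\mu<M/2$ and their conjugates to modulus $M^{-1/2}$, at a cost of $O(\varepsilon^{1/8})$ in the peak. The at most two real lines cost a further $O(M^{-1/2})$.

## 5. Summary and outlook

Below the frequency ratio three, no real multitone signal has a smaller crest factor than a sinusoid. Below the ratio five, none improves on a suitably chosen fundamental with its third harmonic.

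For a continuous positive profile on one band, prescribing every tone amplitude costs nothing asymptotically compared with prescribing only the average spectrum of a bounded process. The resulting limit is $\sqrt2$ exactly when the band edges have ratio at most three.

Three questions remain open here. The value of $\kappa_0$ is only confined to the interval $(2/\sqrt3,\sqrt{198/109}\,]$. The construction does not give an efficient phase design for practical numbers of tones. Finally, Theorem 1 suggests that, for every $n$, the least crest factor at frequency ratios below $2n+1$ is attained using only the harmonics $1,3,\dots,2n-1$. We have proved this only for $n=1$ and $n=2$.

## Appendix

### A.1 The spectrum of a smooth chirp

The following estimate is standard; compare [7, 10].

**Lemma 4.** *Fix $\lambda>0$, $f_0\in\mathbb R$, and a smooth function $0\le\psi\le1$ with compact support in $(0,1)$. Put*
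$$\Omega(f)=\int\psi(s)\,e\big(T[(f_0-f)s+\lambda s^2/2]\big)\,ds .$$
*As $T\to\infty$, we have $|\Omega(f)|\le(1+O(1/T))/\sqrt{T\lambda}$ uniformly in $f$. For $f\notin[f_0,f_0+\lambda]$, we have $|\Omega(f)|\le CT^{-2}(1+|f|)^{-2}$, with $C$ independent of $f$ and $T$.*

*Proof.* Let $s_0=(f-f_0)/\lambda$. Fourier inversion for $\psi$ and the Fresnel integral give
$$\sqrt{T\lambda}\,|\Omega(f)|=\Big|\int\hat\psi(\xi)\,e(\xi s_0)\,e\Big(-\frac{\xi^2}{2T\lambda}\Big)\,d\xi\Big| .$$
The integral on the right differs from $\psi(s_0)$ by at most $\frac{\pi}{T\lambda}\int\xi^2|\hat\psi(\xi)|\,d\xi$. This proves the first bound.

For $f\notin[f_0,f_0+\lambda]$, we have $|f_0+\lambda s-f|\ge c(1+|f|)$ on the support of $\psi$, with a fixed $c>0$. Two integrations by parts give the second bound. ∎

### A.2 Choosing the signs

We use Spencer's theorem [11] in the following form. If a real matrix has $m$ rows, $k\le m$ columns, and entries in $[-1,1]$, then the columns can be signed so that every row sum has absolute value at most $C\sqrt{k\ln(2m/k)}$. Here and below, $C$ denotes absolute constants.

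**Lemma 5.** *Let $A>0$ and $0<\tau\le1$. Suppose that $Z_1,\dots,Z_n\in\mathbb C$ satisfy $|Z_\mu|\le A/\sqrt n$ and $\sum|Z_\mu|^2\le A^2\tau$. Then there are signs $s_\mu$ such that*
$$\sup_t\Big|\sum_{\mu=1}^ns_\mu Z_\mu\,e(\mu t)\Big|\le CA\tau^{1/8}.$$

*Proof.* By Bernstein's inequality, the supremum is at most twice the maximum over $8n$ equally spaced points. Taking real and imaginary parts at these points gives $16n$ real linear forms in the signs.

Apply Spencer's theorem separately to two groups of indices. Those with $|Z_\mu|\le A\tau^{1/4}/\sqrt n$ contribute at most $CA\tau^{1/4}$. The number $k$ of remaining indices is at most $n\sqrt\tau$. If $k>0$, they contribute at most
$$CA\sqrt{\frac kn\ln\frac{32n}k}\le CA\Big(\frac kn\Big)^{1/4}\le CA\tau^{1/8}.$$
Adding the two contributions proves the lemma. ∎
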